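# CRITICAL MULTIPLIERS AND DIRECTIONAL DIFFERENTIABILITY OF THE OPTIMAL VALUE IN NONLINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

An inf-bounded nonlinear program with $\mathscr C^2$ data is considered. Rockafellar proved that its optimal value is directionally differentiable if the multipliers are augmentable. Under the Mangasarian–Fromovitz condition we show that augmentability is needed only for critical multipliers, only along directions where second-order sufficiency breaks down, and only to first order. It is automatic along a direction that has a single critical multiplier. The resulting condition is necessary and sufficient for directional differentiability, with respect to right-hand sides, of all the problems obtained by adding to the objective a nonnegative $\mathscr C^2$ function that vanishes at some solution. When multipliers exist, the sufficiency extends to a constraint qualification involving critical singular multipliers alone.

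*Key words:* Optimal Value Function, Critical Multipliers, Augmented Lagrangian, Degenerate Problems.

## 1. Introduction

Let $V\subset\mathbb R^d$ be open and let $f_0,\dots,f_m$ be of class $\mathscr C^2$ on $V\times\mathbb R^n$. We study the optimal value $p(v)$ of the problem

$$\text{minimize } f_0(v,x)\quad\text{subject to}\quad f_i(v,x)\begin{cases}\le0,& i=1,\dots,s,\\ =0,& i=s+1,\dots,m.\end{cases}\tag{P$_v$}$$

A parameter $v$ with $p(v)<\infty$ is fixed throughout, and $X$ is the set of optimal solutions to $(\mathrm P_v)$. A point $x$ is called *$(v',u)$-feasible* if it satisfies the constraints with $f_i(v',x)+u_i$ in place of $f_i(v,x)$.

We always assume *inf-boundedness at $v$*: for each $\alpha$ there is an $\varepsilon>0$ such that the points $x$ which are $(v',u)$-feasible and have $f_0(v',x)\le\alpha$, for some $|v'-v|\le\varepsilon$ and $|u|\le\varepsilon$, form a bounded set. Then $X$ is nonempty and compact. Let $p^+(v;k)$ and $p_+(v;k)$ be the upper and lower limits of

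$$[p(v+tk')-p(v)]/t\qquad\text{as } t\downarrow0,\ k'\to k.$$

When they agree, their common value is the *Hadamard derivative* $p'(v;k)$.

Put $l_0=\sum_{i=1}^m y_if_i$ and $l=f_0+l_0$, and write $H_0(x,y)$ and $H(x,y)$ for their Hessians in $x$ at $(v,x,y)$. For $x\in X$ let $I(x)=\{i\ge1\mid f_i(v,x)=0\}$. The multiplier set $Y^1(x)$ consists of the $y$ such that $\nabla_xl(v,x,y)=0$, $y_i\ge0$ for $i\le s$, and $y_i=0$ for $i\notin I(x)$. The singular set $Y_0^1(x)$ is defined likewise with $l_0$. The Mangasarian–Fromovitz condition (MF) says that $Y^1_0(x)=\{0\}$, and it makes $Y^1(x)$ nonempty and compact. The critical cone is

$$W(x)=\{w\mid \nabla_xf_i(v,x)\cdot w\le0\text{ for } i=0\text{ and } i\in I(x),\text{ with equality for } i>s\}.$$

Rockafellar [16] calls $y\in Y^1(x)$ *locally augmentable*, $y\in Y^a(x)$, if it yields a local saddle point of the quadratic augmented Lagrangian. This amounts to the existence of $r>0$ such that

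$$f_0(v,x')\ge p(v)+y\cdot u-\tfrac r2|u|^2\quad\text{for all $u$ and all $(v,u)$-feasible $x'$ near $x$.}\tag{1.1}$$

Extending Gol'shtein's theorem for convex problems [10], he proved [16, Theorem 1] that if every $x\in X$ satisfies (MF) and $\operatorname{ri}Y^1(x)\subset Y^a(x)$, then

$$p'(v;k)=\min_{x\in X}\max_{y\in Y^1(x)}\nabla_vl(v,x,y)\cdot k.\tag{1.2}$$

The same formula holds when the multipliers are unique (Gauvin and Dubeau [7]; see Bai and Ye [3] for general set constraints), and under a constant rank condition (Janin [13]).

A second line of work assumes that each nonzero $w\in W(x)$ has $w\cdot H(x,y)w>0$ for some $y\in Y^1(x)$. Gauvin and Janin [8] and Bonnans, Ioffe and Shapiro [5] obtained the derivative under second-order sufficient conditions of this kind; see also [6, Chapter 4]. It is then expressed through

$$q(x,w;k)=\sup_{y\in Y^1(x)}\{\nabla_vl(v,x,y)\cdot k+\tfrac12w\cdot H(x,y)w\},\qquad Q(x;k)=\inf_{w\in W(x)}q(x,w;k).\tag{1.3}$$

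Arutyunov and Izmailov [2] relaxed the constraint qualifications while keeping sufficient optimality conditions. Shapiro [17] and Ioffe [11] treated nonisolated solutions under additional second-order hypotheses.

We give one condition that, under (MF), is implied by Rockafellar's hypothesis, by uniqueness, by constant rank and by second-order sufficiency. It can hold when all four fail, and it has a converse.

Call $w\in W(x)$ *degenerate* if $w\cdot H(x,y)w\le0$ for all $y\in Y^1(x)$. For any $w\in W(x)$ let

$$Y^c(x,w)=\{y\in Y^1(x)\mid w\cdot H(x,y)w=0,\ \ h\cdot H(x,y)w\ge0\text{ for all }h\in W(x)\}.\tag{1.4}$$

For $w\neq0$ these multipliers are *critical* in the sense of Izmailov and Solodov [12]. For $|w|=1$ and $u\in\mathbb R^m$ define

$$D(x,w;u)=\inf\ \liminf_{j\to\infty}\ [f_0(v,x^j)-p(v)]/t_j,\tag{1.5}$$

where the infimum is over all sequences with $r_j,t_j>0$ and

$$x^j=x+r_jw^j\ \text{ $(v,t_ju^j)$-feasible},\quad r_j\to0,\quad t_j/r_j^2\to0,\quad w^j\to w,\quad u^j\to u.\tag{1.6}$$

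We say that $y\in Y^1(x)$ is *augmentable along $w$* if $D(x,w;u)\ge y\cdot u$ for all $u$. This asks for (1.1) with an error $o(|u|)$, and only at points approaching $x$ in the direction $w$. Our condition at $x$ is the following.

**(A)** *For every degenerate unit vector $w$ and every $u\in\mathbb R^m$, there is a $w'\in\{w,-w\}\cap W(x)$ such that $D(x,w;u)\ge y\cdot u$ for all $y\in Y^c(x,w')$.*

It holds if, for each such $w$, the multipliers in $Y^c(x,w)$ are augmentable along $w$. It says exactly this when $W(x)$ is a subspace or contains no line.

**Theorem 1.** *Suppose every $x\in X$ satisfies* (MF) *and* (A). *Then $p$ has finite Hadamard derivatives at $v$, given for all $k\in\mathbb R^d$ by*

$$p'(v;k)=\min_{x\in X}\ \inf_{w\in W(x)}\ \max_{y\in Y^1(x)}\{\nabla_vl(v,x,y)\cdot k+\tfrac12w\cdot H(x,y)w\}.\tag{1.7}$$

**Corollary 1.** *The conclusions of Theorem 1 hold if every $x\in X$ satisfies* (MF) *and one of the following:*

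(i) *for each degenerate unit vector $w$, the set $Y^c(x,w)$ either has at most one element or lies in $\operatorname{cl}Y^a(x)$;*

(ii) *every subfamily of the gradients $\nabla_xf_i(v,\cdot)$, $i\in I(x)$, has constant rank near $x$.*

This follows from Theorem 4 below. Condition (i) is vacuous under second-order sufficiency, and it holds under uniqueness or under Rockafellar's hypothesis. In the last case every $H(x,y)$, $y\in Y^1(x)$, is nonnegative on $W(x)$ [16, (1.18)], so that (1.7) reduces to (1.2).

**Corollary 2.** *The conclusions of Theorem 1 hold if every $x\in X$ satisfies* (MF) *and the active constraints are 2-regular along each degenerate unit vector $w$, in the sense that no nonzero $(\eta_i)_{i\in I(x)}$ has*

$$\textstyle\sum\eta_i\nabla_xf_i(v,x)=0,\qquad \sum\eta_i\nabla^2_{xx}f_i(v,x)w\in\operatorname{span}\{\nabla_xf_i(v,x)\mid i\in I(x)\}.$$

Indeed, for $y\in Y^c(x,w)$ the vector $H(x,y)w$ lies in this span, so the difference of two distinct elements of $Y^c(x,w)$ would be such an $\eta$. (For 2-regularity see [1].) No growth condition on the objective is assumed, and the solutions need not be isolated.

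Rockafellar's hypothesis survives when the objective is raised while some solution keeps its value. The next theorem shows that, under (MF), condition (A) is the weakest hypothesis with this property that ensures the derivatives for all parameterizations. For $\psi\ge0$ put

$$p_\psi(u)=\inf\{f_0(v,x)+\psi(x)\mid x\text{ is $(v,u)$-feasible}\}.$$

**Theorem 2.** *Suppose every $x\in X$ satisfies* (MF). *Then* (A) *holds at every $x\in X$ if and only if $p_\psi$ has Hadamard derivatives at $0$ in all directions for every nonnegative $\mathscr C^2$ function $\psi$ that vanishes at some point of $X$.*

The theorem concerns the whole family $\{p_\psi\}$. It does not assert that (A) is necessary for $p$ alone.

## 2. Results with second-order multiplier sets

We now dispense with (MF) and reduce further the multipliers and directions to be tested. Let $x\in X$ have $Y^1(x)\ne\emptyset$. Following [15, 16], let $\mathcal M(x)$ be the compact family of all limits of the subspaces

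$$M(v',x')=\{h\mid\nabla_xf_i(v',x')\cdot h=0\text{ for all } i\in I(x)\}$$

along sequences $(v',x')\to(v,x)$. Put

$$\tilde Y^c(x,w)=\{y\in Y^c(x,w)\mid H(x,y)\text{ is positive semidefinite on some }M\in\mathcal M(x)\}.$$

The cones $Y_0^c(x,w)$ and $\tilde Y^c_0(x,w)$ are defined in the same way from $Y_0^1$ and $H_0$. For $w=0$ we recover the sets $\tilde Y^2$ and $\tilde Y_0^2$ of [16]. The pair $(x,w)$ is called *regular for $k$* if

$$\nabla_vl_0(v,x,y)\cdot k\ne0\quad\text{for all nonzero }y\in\tilde Y_0^c(x,w).\tag{2.1}$$

We shall also use the stronger condition

$$\nabla_vl_0(v,x,y)\cdot k<0\quad\text{for all nonzero }y\in\tilde Y_0^c(x,w).\tag{2.2}$$

Gollan's directional condition [9] is the inequality in (2.2) for all nonzero $y\in Y_0^1(x)$. Since $\mathcal M(x)$ is compact, the set of pairs $(w,y)$ with $w\in W(x)$ and $y\in\tilde Y^c_0(x,w)$ is closed. Hence (2.2), and likewise the condition $\tilde Y_0^c(x,w)=\{0\}$, persists for all vectors of $W(x)$ near $w$.

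Let $I^*(x)$ consist of the indices $i>s$ and those $i\le s$ for which some $y\in Y^1(x)$ has $y_i>0$. A *base* at $x$ is a closed set $B$, with $x\in B\subset X$, such that both $I(x')$ and

$$\operatorname{rank}\{\nabla_xf_i(v,x')\mid i\in\{0\}\cup I^*(x)\}\tag{2.3}$$

are constant for $x'\in B$ near $x$. The set $\{x\}$ is always a base. So is the orbit of $x$ under a compact linear group that leaves each $f_i(v,\cdot)$ invariant.

Let $N_B(x)$ be the cone of limits of vectors $\theta_j(x^j-b^j)$, where $\theta_j\ge0$, $x^j\to x$, and $b^j$ is a point of $B$ nearest to $x^j$. Define $D_B$ as in (1.5), but with $x^j=b^j+r_jw^j$ in (1.6), for arbitrary $b^j\in B$ tending to $x$. For $B=\{x\}$ we have $N_B(x)=\mathbb R^n$ and $D_B=D$. Finally, write

$$u(x,k)=(\nabla_vf_i(v,x)\cdot k)_{i=1}^m.$$

**Theorem 3.** *Suppose $Y^1(x)\ne\emptyset$ for all $x\in X$, and let $k\in\mathbb R^d$ satisfy the following conditions.*

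(a) *The infimum of $q(x,w;k)$ over $x\in X$, $w\in W(x)$ is unchanged when restricted to the pairs regular for $k$.*

(b) *Each $x\in X$ has a base $B$ such that, for every degenerate unit vector $w\in N_B(x)$, some degenerate vector $w'$ (for instance $w$, $-w$ or $0$) satisfies* (2.2) *and*

$$D_B(x,w;u(x,k))\ge y\cdot u(x,k)\quad\text{for all } y\in\tilde Y^c(x,w').\tag{2.4}$$

*Then $p'(v;k)$ exists in $[-\infty,\infty]$ and equals $\min_{x\in X}Q(x;k)$.*

Inequality (2.4) can be verified by means of the next result.

**Theorem 4.** *Let $x\in X$ have $Y^1(x)\neq\emptyset$, let $B$ be a base at $x$, let $w$ be a degenerate unit vector, and let $u\in\mathbb R^m$.*

(i) *$D_B(x,w;u)\ge y\cdot u$ for all $y\in\operatorname{cl}Y^a(x)$.*

(ii) *If $\tilde Y_0^c(x,w)=\{0\}$, then $D_B(x,w;u)\ge\inf\{y\cdot u\mid y\in\tilde Y^c(x,w)\}$. In particular* (2.4) *then holds with $w'=w$ if $\tilde Y^c(x,w)$ has at most one element.*

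(iii) *Under the constant rank condition of Corollary* 1(ii), *$D_B(x,w;u)\ge y\cdot u$ for all $y\in Y^1(x)$.*

Theorems 3 and 4 are proved in Section 3. They cover Rockafellar's sharper results [16, Theorems 3 and 4], where $\tilde Y_0^2=\{0\}$. This condition makes $Y^1(x)$ nonempty [16, Theorem 2] and every pair regular. If $\tilde Y^2\subset\operatorname{cl}Y^a$, use (i) with $w'=0$. If $\tilde Y^2$ is a singleton, use (ii).

Condition (a) excludes few directions.

**Theorem 5.** *Let $x\in X$ have $Y^1(x)\ne\emptyset$, and suppose $\nabla_vl_0(v,x,y)\neq0$ for all nonzero $y\in Y_0^1(x)$. Then, for all $k$ outside a set of measure zero, every $w\in W(x)$ with $q(x,w;k)<\infty$ makes $(x,w)$ regular for $k$.*

**Proof.** Since $Y^1(x)+Y_0^1(x)\subset Y^1(x)$, finiteness of $q(x,w;k)$ implies

$$\nabla_vl_0(v,x,y)\cdot k+\tfrac12w\cdot H_0(x,y)w\le0\quad\text{for all }y\in Y^1_0(x).\tag{2.5}$$

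Let $E$ be the set of $k$ for which there are $w\in W(x)$ satisfying (2.5) and a nonzero $y\in Y_0^c(x,w)$ with $\nabla_vl_0(v,x,y)\cdot k=0$. This set is semialgebraic, so it suffices to show that its interior is empty.

Otherwise, by semialgebraic selection and generic smoothness [4], $w=w(k)$ can be chosen of class $\mathscr C^1$ on an open subset of $E$. Fix a point $\bar k$ there and a corresponding $\bar y$. The function $k\mapsto w(k)\cdot H_0(x,\bar y)w(\bar k)$ is nonnegative and vanishes at $\bar k$, so its gradient at $\bar k$ is zero. The left side of (2.5), with $y=\bar y$ and $w=w(k)$, is nonpositive and vanishes at $\bar k$, so its gradient is zero too. Subtracting gives $\nabla_vl_0(v,x,\bar y)=0$, contrary to hypothesis. □

**Corollary 3.** *Suppose $d=m$, $f_i(v',x)=g_i(x)+v'_i$ for $i\ge1$, and $X$ is finite or countable. If every $x\in X$ has $Y^1(x)\ne\emptyset$, and $Y^c(x,w)$ is a singleton for each degenerate unit vector $w$, then $p'(v;k)=\min_{x\in X}Q(x;k)$ in $[-\infty,\infty]$ for almost every $k$.*

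No constraint qualification is needed here. Theorem 5 gives (a). The inclusion $Y^c+Y_0^c\subset Y^c$ forces $Y_0^c(x,w)=\{0\}$, so Theorem 4(ii) gives (b).

## 3. Estimates from above and below

In Lemmas 1–4, $x\in X$ has $Y^1(x)\ne\emptyset$ and $B$ is a base at $x$. When no base is mentioned, $B=\{x\}$.

**Lemma 1.** *Let $b^j\in B$ tend to $x$. Every $y\in Y^1(x)$ is a limit of vectors $y^j\in Y^1(b^j)$, and every $h\in W(x)$ is a limit of vectors $h^j\in W(b^j)$.*

**Proof.** Let $A(x')$ be the matrix whose rows are the gradients in (2.3). By constancy of rank, the kernels of $A(b^j)$ and $A(b^j)^T$ converge to those of $A(x)$ and $A(x)^T$.

The $y$ with $y_i>0$ for all inequality indices in $I^*(x)$ are dense in $Y^1(x)$. For such a $y$, approximate $(1,(y_i)_{i\in I^*(x)})$ from $\ker A(b^j)^T$ and normalize the first component.

Next, $W(x)$ consists of the $h\in\ker A(x)$ with $\nabla_xf_i(v,x)\cdot h\le0$ for $i\in I(x)\setminus I^*(x)$. By the strict complementarity theorem of linear programming, those $h$ for which these inequalities are strict are dense in $W(x)$. Approximate such an $h$ from $\ker A(b^j)$. □

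**Lemma 2.** (a) *Let $b^j\in B$, $b^j\to x$, $0<r_j\to0$, $w^j\to w$, $k^j\to k$, $u^j=o(r_j^2)$ and $v^j=v+r_j^2k^j$. If $x^j=b^j+r_jw^j$ is $(v^j,u^j)$-feasible, then*

$$\alpha:=\liminf_j\ [f_0(v^j,x^j)-p(v)]/r_j^2\ \ge\ q(x,w;k),$$

*and $w\in W(x)$ if $\alpha<\infty$. If $\{w^j\}$ and $\{k^j\}$ are merely bounded, the quotients are still bounded below.*

(b) *If $w\in W(x)$ and $\alpha=q(x,w;k)<\infty$, there are points $z(r)=x+rw+O(r^2)$ such that, as $r\downarrow0$ and $k'\to k$, the point $z(r)$ is $(v+r^2k',u)$-feasible for some $u=o(r^2)$, and*

$$f_0(v+r^2k',z(r))\le p(v)+\alpha r^2+o(r^2).$$

**Proof.** (a) Take $y\in Y^1(x)$ and $y^j\to y$ as in Lemma 1. Feasibility and Taylor expansion at $(v,b^j)$ give

$$f_0(v^j,x^j)\ge l(v^j,x^j,y^j)+y^j\cdot u^j=p(v)+r_j^2\{\nabla_vl(v,x,y)\cdot k+\tfrac12w\cdot H(x,y)w\}+o(r_j^2).$$

Thus $\alpha\ge q(x,w;k)>-\infty$. We have $f_0(v,b^j)=p(v)$, and $f_i(v,b^j)=0$ for $i\in I(x)$ and large $j$. First-order expansion therefore gives $w\in W(x)$ if $\alpha<\infty$. The last assertion follows by taking subsequences.

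(b) Put $\beta_i=\nabla_vf_i(v,x)\cdot k+\frac12w\cdot\nabla^2_{xx}f_i(v,x)w$. Consider the linear program of minimizing $\nabla_xf_0(v,x)\cdot\zeta+\beta_0$ subject to $\nabla_xf_i(v,x)\cdot\zeta+\beta_i\le0$ for $i\in I(x)$, with equality for $i>s$. Its dual is the program defining $q(x,w;k)$, so it has a solution $\zeta$ with value $\alpha$. Take $z(r)=x+rw+r^2\zeta$. □

The next lemma combines two familiar devices: minimization along a segment of parameters, as in nonsmooth mean value theorems [18], and the derivation of second-order conditions by penalization (cf. [1, 15]). For $\lambda=(y_0,y)$ write $\ell=y_0f_0+l_0$.

**Lemma 3.** *Let $(v(\sigma),u(\sigma))=(1-\sigma)(v',u')+\sigma(v'',u'')$, let $z$ be $(v',u')$-feasible, and let $\rho,\kappa>0$ and $c\in\mathbb R$. Suppose $v',v''$ are so near $v$, $z$ is so near $x$, and $u',u'',\rho$ are so small, that the constraints outside $I(x)$ are slack for all $\sigma\in[0,1]$ on the ball $|x'-z|\le\rho$. Then there are $\tau\in[0,1]$ and a $(v(\tau),u(\tau))$-feasible point $\xi$ in this ball with*

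$$f_0(v(\tau),\xi)+\kappa|\xi-z|^2\le f_0(v',z)+\tau c.\tag{3.1}$$

*If $\tau<1$ and $|\xi-z|<\rho$, there is a unit vector $\lambda=(y_0,y)$, with $y_i\ge0$ for $0\le i\le s$ and $y_i=0$ for the constraints slack at $\xi$, such that at $(v(\tau),\xi,\lambda)$*

$$\nabla_x\ell+2\kappa y_0(\xi-z)=0,\qquad h\cdot\nabla^2_{xx}\ell\,h\ge-2\kappa y_0|h|^2\ \text{ for all }h\in M,\tag{3.2}$$

$$\nabla_v\ell\cdot(v''-v')+y\cdot(u''-u')\ge y_0c.\tag{3.3}$$

*Here $M$ is a limit of subspaces $M(\cdot,\cdot)$ taken at points tending to $(v(\tau),\xi)$.*

**Proof.** Let $(\tau,\xi)$ minimize

$$g(\sigma,x')=f_0(v(\sigma),x')+\kappa|x'-z|^2-\sigma c$$

over the compact set of pairs with $\sigma\in[0,1]$, $|x'-z|\le\rho$ and $x'$ $(v(\sigma),u(\sigma))$-feasible. Comparison with $(0,z)$ gives (3.1).

Suppose $\tau<1$ and $|\xi-z|<\rho$. Let $e_i(\sigma,x')$ be $f_i(v(\sigma),x')+u_i(\sigma)$ for $i>s$, and the positive part of this for $i\le s$. Minimize

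$$g(\sigma,x')+(\sigma-\tau)^2+|x'-\xi|^4+\tfrac\nu2\textstyle\sum_i e_i(\sigma,x')^2$$

over $[0,1]$ times the ball. As $\nu\to\infty$ the minimizers $(\sigma_\nu,x^\nu)$ tend to $(\tau,\xi)$. Hence eventually the $x'$-gradient vanishes there and the $\sigma$-derivative is nonnegative.

Put $\eta_i^\nu=\nu e_i(\sigma_\nu,x^\nu)$. For $h\in M(v(\sigma_\nu),x^\nu)$, each $f_i$ with $i\in I(x)$ changes by $\frac12\theta^2h\cdot\nabla_{xx}^2f_i\,h+o(\theta^2)$ along $x^\nu+\theta h$. The penalty is a $\mathscr C^1$ function of these values, so it changes by $\frac12\theta^2\sum\eta_i^\nu h\cdot\nabla^2_{xx}f_i\,h+o(\theta^2)$. Minimality now gives

$$h\cdot\nabla^2_{xx}l(v(\sigma_\nu),x^\nu,\eta^\nu)h\ge-(2\kappa+o(1))|h|^2.$$

Divide the three relations by $|(1,\eta^\nu)|$, and pass to a subsequence along which the normalized vectors and the subspaces converge. □

**Lemma 4.** *Suppose Lemma 3, with data indexed by $j$, produces multipliers $\lambda^j\to\lambda=(y_0,y)$ at points $(v^j,\xi^j)$. Suppose that $\xi^j=b^j+r_jw^j$, where $b^j\in B$, $b^j\to x$, $0<r_j\to0$ and $w^j\to w\in W(x)$, and that*

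$$v^j-v=O(r_j^2),\qquad \xi^j-z^j=O(r_j),\qquad\kappa_jy_0^j\to0.$$

*Then $\nabla_x\ell(v,x,\lambda)=0$, the matrix $G=\nabla^2_{xx}\ell(v,x,\lambda)$ is positive semidefinite on some $M\in\mathcal M(x)$, and $h\cdot Gw\ge0$ for all $h\in W(x)$. If $w$ is degenerate, then $y/y_0\in\tilde Y^c(x,w)$ when $y_0>0$, and $y\in\tilde Y_0^c(x,w)$ when $y_0=0$.*

**Proof.** The first two assertions follow from (3.2) by a diagonal argument. For the third, take $h^j\to h$ as in Lemma 1. By (3.2),

$$o(r_j)=\nabla_x\ell(v^j,\xi^j,\lambda^j)\cdot h^j=\nabla_x\ell(v,b^j,\lambda^j)\cdot h^j+r_j\,h\cdot Gw+o(r_j).$$

The first term on the right is nonpositive because $h^j\in W(b^j)$. Hence $h\cdot Gw\ge0$, and in particular $w\cdot Gw\ge0$. If $w$ is degenerate we also have $w\cdot Gw\le0$, by definition when $y_0>0$ and by (2.5) with $k=0$ when $y_0=0$. □

Our first estimate is known under (MF) and under Gollan's condition; see [6, Chapter 4].

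**Theorem 6.** *Let $x\in X$, $Y^1(x)\ne\emptyset$ and $w\in W(x)$. If $(x,w)$ is regular for $k$, then $p^+(v;k)\le q(x,w;k)$. In particular,*

$$\tilde Y_0^c(x,w)=\{0\}\quad\Longrightarrow\quad q(x,w;0)\ge0.\tag{3.4}$$

**Proof.** We may assume $\alpha=q(x,w;k)<\infty$. Let $t_j=r_j^2\downarrow0$, $k^j\to k$ and $v^j=v+t_jk^j$. Take $z^j=z(r_j)$ and $u^j$ from Lemma 2(b), and choose $0<\varepsilon_j\to0$ with $|u^j|\le\varepsilon_j^3t_j$. Apply Lemma 3 with

$$v'=v''=v^j,\quad u'=u^j,\quad u''=0,\quad z=z^j,\quad\rho=r_j,\quad\kappa=1/\varepsilon_j,\quad c=\varepsilon_jt_j.$$

If $\tau_j=1$ for all large $j$, then (3.1) gives $p(v^j)\le p(v)+\alpha t_j+o(t_j)$, as required.

Otherwise, pass to a subsequence with $\tau_j<1$. By (3.1) and Lemma 2(a), $f_0(v^j,\xi^j)=p(v)+O(t_j)$ and $\xi^j-z^j=o(r_j)$. So multipliers $\lambda^j$ exist for large $j$, and (3.3) gives $y_0^j\le\varepsilon_j^2$. Lemma 4 applies to a subsequential limit $(0,y)$. Thus $|y|=1$, $y\in Y_0^1(x)$, and $w\cdot H_0(x,y)w\ge0$.

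Complementarity gives $\ell(v^j,\xi^j,\lambda^j)=y_0^jp(v)+o(t_j)$. Expand $\ell(v^j,x,\lambda^j)$ once about $(v,x)$ and once about $(v^j,\xi^j)$, where its $x$-gradient is $o(r_j)$. Comparing the terms of order $t_j$ yields

$$\nabla_vl_0(v,x,y)\cdot k=\tfrac12w\cdot H_0(x,y)w.$$

The two sides are nonnegative, and by (2.5) their sum is nonpositive. So both vanish. Together with Lemma 4, this shows that $y\in\tilde Y_0^c(x,w)$ violates (2.1), a contradiction.

Assertion (3.4) is the case $k=0$, since $p^+(v;0)\ge0$. □

**Theorem 7.** *Let $x\in X$ have $Y^1(x)\ne\emptyset$, and let $w$ be a degenerate vector, possibly zero, that satisfies* (2.2). *Then*

$$Q(x;k)\le\sup\{\nabla_vl(v,x,y)\cdot k\mid y\in\tilde Y^c(x,w)\}.$$

**Proof.** Let $\gamma<Q(x;k)$ be real. Since $q(x,h;\theta k)=\theta q(x,h/\sqrt\theta;k)$, we have

$$q(x,h;\theta k)>\theta\gamma\quad\text{for all }\theta>0,\ h\in W(x).\tag{3.5}$$

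Choose $\delta>0$ such that (2.2) holds at every $w'\in W(x)$ with $|w'-w|\le\delta$.

We claim first that $q(x,w';0)\ge0$ for these $w'$. Suppose instead that $q(x,w';0)=-\beta<0$, so that $w'$ is degenerate. Take $z(r)$ and $u_r=o(r^2)$ from Lemma 2(b) for $w'$ and the direction $0$. For each $j$ choose $\theta_j\in(0,1)$ with $\theta_j(j^2+|\gamma|)<\beta$, and apply Lemma 3 with

$$v'=v,\quad v''=v+\theta_jr^2k,\quad u'=u''=u_r,\quad z=z(r),\quad\rho=r,\quad\kappa=j,\quad c=j^2\theta_jr^2.$$

If $\tau=1$ for a sequence $r\downarrow0$, then (3.1) and Lemma 2(a) produce $h\in W(x)$ with $q(x,h;\theta_jk)\le-\beta+j^2\theta_j<\theta_j\gamma$, contrary to (3.5). We can therefore pick $r_j<1/j$ for which $\tau_j<1$.

By (3.1) and Lemma 2(a), $j|\xi^j-z(r_j)|^2=O(r_j^2)$, so multipliers exist for large $j$. Inequality (3.3) reads $\nabla_v\ell\cdot k\ge j^2y_0^j$, whence $jy_0^j\to0$. Lemma 4 now gives a unit vector $y\in\tilde Y_0^c(x,w')$ with $\nabla_vl_0(v,x,y)\cdot k\ge0$. This contradicts (2.2) and proves the claim.

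Next take $z(r)$ and $u_r$ from Lemma 2(b) for $w$ and the direction $0$, so that $f_0(v,z(r))\le p(v)+o(r^2)$. Apply Lemma 3 with

$$v'=v,\quad v''=v+r^2k,\quad u'=u''=u_r,\quad z=z(r),\quad\rho=\delta r,\quad\kappa=1/j,\quad c=\gamma r^2.$$

For fixed $j$, let $(\bar\tau,w')$ be a cluster point of $(\tau,(\xi-x)/r)$ as $r\downarrow0$. By (3.1) and Lemma 2(a), $w'\in W(x)$, $|w'-w|\le\delta$, and

$$q(x,w';\bar\tau k)+|w'-w|^2/j\le\bar\tau\gamma.$$

Then $\bar\tau=0$ by (3.5), and $w'=w$ by the claim. Hence there are $r_j\to0$ with $\tau_j\to0$ and $(\xi^j-x)/r_j\to w$.

Lemma 4 and (3.3) give a limit $\lambda$ with $\nabla_v\ell(v,x,\lambda)\cdot k\ge y_0\gamma$. Condition (2.2) excludes $y_0=0$. Thus $y/y_0\in\tilde Y^c(x,w)$ and $\nabla_vl(v,x,y/y_0)\cdot k\ge\gamma$. Since $\gamma<Q(x;k)$ was arbitrary, the estimate follows. □

**Theorem 8.** *Suppose each $x\in X$ has $Y^1(x)\ne\emptyset$ and is assigned a base $B$. If $p_+(v;k)<\infty$, there is an $x\in X$ such that either $p_+(v;k)\ge Q(x;k)$, or*

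$$p_+(v;k)\ge\nabla_vf_0(v,x)\cdot k+D_B(x,w;u(x,k))\tag{3.6}$$

*for some degenerate unit vector $w\in N_B(x)$.*

**Proof.** Choose $v^j=v+t_jk^j$ along which $p_+(v;k)$ is attained. By inf-boundedness, after passing to a subsequence there are optimal solutions $x^j$ to $(\mathrm P_{v^j})$ converging to some $x\in X$. Let $b^j$ be a point nearest to $x^j$ in the base at $x$, and put $r_j=|x^j-b^j|$.

If $r_j^2/t_j$ has a bounded subsequence, Lemma 2(a) with the scale $\sqrt{t_j}$ gives $p_+(v;k)\ge Q(x;k)$.

Otherwise $t_j/r_j^2\to0$, and we may assume $(x^j-b^j)/r_j\to w\in N_B(x)$. Lemma 2(a) with the direction $0$ shows that $w$ is degenerate. The point $x^j$ is $(v,t_ju^j)$-feasible for

$$u_i^j=[f_i(v^j,x^j)-f_i(v,x^j)]/t_j,$$

and $u^j\to u(x,k)$. Since $p(v^j)=f_0(v,x^j)+t_j\nabla_vf_0(v,x)\cdot k+o(t_j)$, we obtain (3.6). □

**Proof of Theorem 3.** Theorem 6 and (a) give $p^+(v;k)\le\inf_{x\in X}Q(x;k)$. There is nothing more to prove if $p_+(v;k)=\infty$. Otherwise take $x$ as in Theorem 8. In case (3.6), condition (b) and Theorem 7 give

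$$p_+(v;k)\ge\sup\{\nabla_vl(v,x,y)\cdot k\mid y\in\tilde Y^c(x,w')\}\ge Q(x;k).$$

So $p_+(v;k)\ge Q(x;k)$ in either case. The two limits agree, and the infimum is attained at $x$. □

**Proof of Theorem 1.** Under (MF), conditions (2.1) and (2.2) are vacuous, and (A) gives (b) with $B=\{x\}$. Theorem 3 yields (1.7). By (3.4), each $w\in W(x)$ has $w\cdot H(x,y)w\ge0$ for some $y\in Y^1(x)$. Hence $Q(x;k)$ lies between the minimum and the maximum of $\nabla_vl(v,x,y)\cdot k$ over $Y^1(x)$, and it is finite. □

**Proof of Theorem 4.** Consider any sequence $x^j=b^j+r_jw^j$, $t_j$, $u^j$ admitted in the definition of $D_B(x,w;u)$.

(i) For $y\in Y^a(x)$ the inequality follows from (1.1), and it passes to the closure.

(ii) Let $\gamma$ be real, and suppose $f_0(v,x^j)<p(v)+\gamma t_j$ along a subsequence. It suffices to find an element of $\tilde Y^c(x,w)$ whose inner product with $u$ is at most $\gamma$.

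By (3.4) there is a $\delta>0$ such that $q(x,w';0)\ge0$ for all $w'\in W(x)$ with $|w'-w|\le\delta$. Lemma 2(a) then provides $\eta_j\to0$, which we take with $\eta_j\ge t_j/r_j^2$, such that

$$f_0(v,x')\ge p(v)-\eta_jr_j^2$$

whenever $|x'-x^j|\le\delta r_j$ and $x'$ is $(v,\sigma t_ju^j)$-feasible for some $\sigma\in[0,1]$. Apply Lemma 3 with

$$v'=v''=v,\quad u'=t_ju^j,\quad u''=0,\quad z=x^j,\quad\rho=\delta r_j,\quad\kappa=\sqrt{\eta_j},\quad c=-\gamma t_j.$$

From (3.1),

$$f_0(v,\xi^j)+\sqrt{\eta_j}\,|\xi^j-x^j|^2<p(v)+(1-\tau_j)\gamma t_j.$$

Here $\tau_j<1$, since otherwise $\xi^j$ would be feasible for $(\mathrm P_v)$ with a value below $p(v)$. Moreover $|\xi^j-x^j|^2\le(1+|\gamma|)\sqrt{\eta_j}\,r_j^2$. So multipliers exist for large $j$, and (3.3) says that $y^j\cdot u^j\le y_0^j\gamma$. By Lemma 4 and the hypothesis, a subsequential limit has $y_0>0$, and $y/y_0$ is the desired element.

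(iii) By density we may assume $y_i>0$ for all inequality indices in $I^*(x)$. Let $S$ be the set of feasible points of $(\mathrm P_v)$ at which $f_i=0$ for all $i\in I^*(x)$. Under the constant rank condition, the distance to $S$ from points near $x$ is at most a constant times the violation of the constraints defining $S$ [13, 14]. Put

$$\sigma_j=-\textstyle\sum_i y_i[f_i(v,x^j)+t_ju_i^j]\ge0.$$

Then $\operatorname{dist}(x^j,S)=O(t_j+\sigma_j)$. On $S$ we have $l(v,\cdot,y)\ge p(v)$, and $\nabla_xl(v,x,y)=0$. Consequently $l(v,x^j,y)\ge p(v)-o(t_j+\sigma_j)$, that is,

$$f_0(v,x^j)-p(v)\ge t_j\,y\cdot u^j+\sigma_j-o(t_j+\sigma_j)\ge t_j\,y\cdot u-o(t_j).\qquad\square$$

## 4. The converse and examples

**Proof of Theorem 2.** Suppose (A) holds on $X$, and let $\psi$ be as in the statement. The problem defining $p_\psi$ is inf-bounded at $0$. Its optimal value there is $p(v)$, and its solutions are the zeros of $\psi$ in $X$. At such a point $\nabla\psi(x)=0$ and $\nabla^2\psi(x)$ is positive semidefinite, so $Y^1(x)$ and $W(x)$ are unchanged.

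If $w$ is degenerate for the new problem, then by (3.4) it is degenerate for the old one and $\nabla^2\psi(x)w=0$. The sets $Y^c(x,\pm w)$ are therefore unchanged, while $D(x,w;u)$ can only increase. Thus (A) is inherited, and Theorem 1 applies.

Suppose now that (A) fails at $x\in X$, and translate so that $x=0$. There are a degenerate unit vector $w$, a vector $u$, real numbers $\gamma_1<\gamma_2$, and for each $w'\in\{w,-w\}\cap W(x)$ a multiplier $y(w')\in Y^c(x,w')$, such that

$$D(x,w;u)<\gamma_1<\gamma_2<y(w')\cdot u.$$

Fix a sequence (1.6) with $|w^j|=1$ and $f_0(v,x^j)<p(v)+\gamma_1t_j$. Put

$$\pi(h)=|h|^2-(h\cdot w)^2,\qquad\pi_j(h)=|h|^2-(h\cdot w^j)^2.$$

There is a $K>0$ such that

$$\max_{w'}\ \tfrac12h\cdot H(x,y(w'))h+K\pi(h)\ge0\quad\text{for all }h\in W(x).\tag{4.1}$$

To see this, suppose first that $h\cdot w'\ge0$ for one of the available $w'$. Write $h=\theta w'+e$ with $\theta\ge0$ and $e\perp w$, and let $H=H(x,y(w'))$. By (1.4),

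$$h\cdot Hh=2\theta\,h\cdot Hw'+e\cdot He\ge-\|H\|\pi(h).$$

In the remaining case $-w\notin W(x)$ and $h\cdot w<0$. Then $\pi$ is positive away from the origin on the closed cone $\{h\in W(x)\mid h\cdot w\le0\}$, so it dominates a multiple of $|h|^2$ there. This proves (4.1).

Let $\Psi$ be the set of nonnegative $\mathscr C^2$ functions $\psi$ such that $\psi-K\pi$ and its first and second derivatives are bounded and vanish at $0$. It is a complete metric space under the uniform $\mathscr C^2$ distance. For $\nu=1,2,\dots$ define

$$\Psi'_\nu=\{\psi\in\Psi\mid p_\psi(t_ju^j)<p(v)+\gamma_1t_j\text{ for some }j\ge\nu\},$$

$$\Psi''_\nu=\{\psi\in\Psi\mid p_\psi(tu)>p(v)+\gamma_2t\text{ for some }t\in(0,1/\nu)\}.$$

These sets are open, because $p_\psi\le p_{\psi'}+\sup|\psi-\psi'|$. We show that they are dense. Let $\psi\in\Psi$.

Take a smooth $\chi$ with values in $[0,1]$, equal to $1$ on the unit sphere and supported in $\frac12\le|h|\le2$. Set

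$$\psi_j(h)=\psi(h)+\chi(h/r_j)\,[K\pi_j(h)-\psi(h)].$$

For $|h|\le2r_j$, the bracket and its first and second derivatives are $o(r_j^2)$, $o(r_j)$ and $o(1)$, respectively. Hence $\psi_j\to\psi$ in $\Psi$. Since $\psi_j(x^j)=0$, we have $\psi_j\in\Psi'_\nu$ for $j\ge\nu$.

Next let $\beta(h)=|h|^2/(1+|h|^2)$ and $\varepsilon>0$. When $\psi+\varepsilon\beta$ is added to the objective, $x$ becomes the only solution, and by (3.4) it has no nonzero degenerate vector. Theorem 1 and (4.1) give $p'_{\psi+\varepsilon\beta}(0;u)>\gamma_2$. So $p_{\psi+\varepsilon\beta}(tu)>p(v)+\gamma_2t$ for some $t\in(0,1/\nu)$.

Replace $\beta$ by $\beta_\rho(h)=(1-\chi_0(h/\rho))\beta(h)$, where $\chi_0$ is smooth, takes values in $[0,1]$, equals $1$ near $0$ and has compact support. As $\rho\downarrow0$, $\beta_\rho\to\beta$ uniformly, while the $\mathscr C^2$ norms stay below a constant $C$. For small $\rho$, the function $\psi+\varepsilon\beta_\rho$ therefore belongs to $\Psi''_\nu$ and lies within $C\varepsilon$ of $\psi$.

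By Baire's theorem, some $\psi$ belongs to all the sets $\Psi'_\nu$ and $\Psi''_\nu$. It has $p_\psi(0)=p(v)$ and

$$(p_\psi)_+(0;u)\le\gamma_1<\gamma_2\le(p_\psi)^+(0;u).\qquad\square$$

In the examples the reference parameter is $v=0$.

**Example 1.** Let $\xi$ range over the plane $\xi_1+\xi_2+\xi_3=0$, and put $g(\xi)=(\xi_2\xi_3,\ \xi_3\xi_1,\ \xi_1\xi_2)$. Minimize $x_0$ subject to

$$g_i(\xi)+\omega_i(\xi)+v_i\le x_0,\qquad i=1,2,3.$$

The $\omega_i$ are any $\mathscr C^2$ functions, vanishing at $0$ with their first and second derivatives, such that $\max_i(g_i+\omega_i)$ is coercive and positive for $\xi\ne0$. One choice is $\omega_i=|\xi|^2e^{-1/|\xi|^2}$, for which no growth condition of finite order holds.

The origin is the only solution, (MF) holds, and $Y^1$ is the unit simplex. The degenerate directions form the three lines $\xi_i=0$. On the $i$th line the only critical multiplier has $y_i=0$ and its other components equal to $\frac12$. A multiplier in $Y^a$ would have a positive semidefinite Hessian and so be critical for all three lines. Hence $Y^a=\emptyset$. Uniqueness, constant rank and second-order sufficiency also fail.

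Nevertheless, Corollary 1 gives $p'(0;k)=\inf_\xi\max_i(g_i(\xi)+k_i)$. The range of $g$ is the boundary of the circular cone $\{z\mid\sum_{i<j}z_iz_j\ge0,\ \sum z_i\le0\}$, which contains the nonpositive orthant. The infimum is therefore the smaller root $\alpha$ of $\sum_{i<j}(\alpha-k_i)(\alpha-k_j)=0$:

$$p'(0;k)=\tfrac13\Big[k_1+k_2+k_3-\big(k_1^2+k_2^2+k_3^2-k_1k_2-k_2k_3-k_3k_1\big)^{1/2}\Big].$$

Formula (1.2) would give $\max_ik_i$.

**Example 2.** Take $n=2$, the single constraint $x_1x_2+v=0$, and any $\mathscr C^2$ objective for which the problem is inf-bounded and $X=\{0\}$. Then $Y^1=Y_0^1=\tilde Y_0^2=\mathbb R$, so the constraint qualifications of [9] and [16] fail.

For $w\ne0$, however, $Y_0^c(0,w)=\{0\}$ and $Y^c(0,w)$ has at most one element. The pair $(0,0)$ is regular for $k\neq0$, and for $k=0$ its value is approached by the regular pairs $(0,(\varepsilon,0))$. Theorems 3 and 4 give, for every $k$,

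$$p'(0;k)=\nabla_vf_0(0,0)k+\inf\{\tfrac12w\cdot\nabla^2_{xx}f_0(0,0)w\mid w_1w_2=-k\}.$$

**Example 3.** The rank condition in the definition of a base cannot be omitted, even under quadratic growth. For $z\in\mathbb R^2$ let $b(z)=e^{-\theta}(\cos\theta,\sin\theta)$ with $\theta=1/z_1^2$, and $b(z)=0$ if $z_1=0$. Minimize $x_0$ over $(x_0,\eta,z)$ subject to $|z|^2=1$ and $g_i+v_i\le x_0$, $i=1,\dots,4$, where

$$g=(\eta^2+\eta b_1,\ \ \eta^2+\eta b_2,\ \ \eta^2-\eta b_1-\eta b_2,\ \ -\eta^2).$$

The data are $\mathscr C^\infty$, (MF) holds, and feasibility for $v=0$ implies $x_0\ge\eta^2$. Thus $X$ is the circle $x_0=\eta=0$, all constraints are active on it, and the objective grows quadratically away from it. No nonzero vector normal to $X$ is degenerate, but the rank (2.3) drops where $z_1=0$.

The weights $\bar y=(\frac16,\frac16,\frac16,\frac12)$ have $\bar y\cdot g\equiv0$, so they even give an augmentable multiplier at every solution. For $k=(-2,-1,0,1)$ we have $\bar y\cdot k=0$, whence $p(tk)\ge0$. Equality holds for $\sqrt t=e^{-2\pi j}$, as one sees by taking $\eta=\sqrt t$ and $\theta=2\pi j$.

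On the other hand, suppose $p(tk)=o(t)$ along a sequence. Since all $\bar y_i>0$, the minimizers satisfy $g+tk=o(t)$. This forces $\eta^2/t\to1$ and $\eta b/t\to(1,0)$, hence $e^{-\theta}/\sqrt t\to1$ and $\sin\theta\to0$. That is impossible for $\sqrt t=e^{-2\pi j-\pi/2}$. So $p'(0;k)$ does not exist.
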